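# Distributed Inverse Constrained Reinforcement Learning to Global Optimality: Linear Convergence and Tight Bit Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies a network of learners that estimate the rewards and constraints of cooperative experts from demonstrations they do not share. Liu and Zhu cast this task as a bi-level problem and bounded its asymptotic stationarity error by $O(1/\sqrt{\log K})$, where $K$ is the number of inner iterations. We solve the same non-convex problem to **global optimality**, with exact consensus and at a **linear rate**, using one-bit messages over time-varying directed graphs. The guarantee holds for the finite-sample likelihood under stochastic dynamics and assumes no growth condition. It extends to hard constraints in finite games, where the optimum need not be attained. With $l_c\ge2$ cost features, the worst-case deterministic communication for accuracy $\varepsilon$ is $\Theta(\log^{l_c}(1/\varepsilon))$ bits. Local computation is exponential in $l_c$ in general, but polynomially many soft Bellman solves suffice for deterministic systems.

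## 1 Introduction

Behavior in a multi-agent system is shaped by both objectives and constraints, and observations of that behavior are often held by separate parties. Distributed inverse constrained reinforcement learning (D-ICRL), introduced by Liu and Zhu [1], asks these parties to fit a common model without pooling their data. Its outer problem maximizes a likelihood over cost weights, and its inner problem fits a reward and a multiplier.

Theorem 1 of [1] gives asymptotic consensus and $\limsup_nJ\le\bar M/\sqrt{\log K}$ for a stationarity measure $J$. This leaves three difficulties: (i) the bound requires $K=\exp(\Omega(\varepsilon^{-2}))$ and does not control the number of outer iterations; (ii) a stationary point need not be optimal; (iii) the analysis needs a finite inner solution for every cost weight, which fails under hard constraints. This paper addresses all three.

**Related works.** Paper [2] extends D-ICRL to streaming data with sublinear local regret, and paper [3] studies federated inverse reinforcement learning (IRL) of rewards. For bi-level problems over time-varying directed graphs, paper [4] obtains a squared hypergradient of $O(n^{-2/3})$ after $n$ iterations when the inner problem is strongly convex.

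Paper [5] reduces constraint inference to IRL by absorbing the multiplier into a cone of costs. Paper [6] shows that the empirical likelihood agrees with a convex dual objective under deterministic dynamics, but is non-convex in general. Cutting-plane methods for such convex duals appear in [7, 8]. Our Theorem 3 builds on these ideas. Our other results concern the case where the convex reduction fails.

Distributed annealing reaches global optima asymptotically [9]. Centralized tree search converges almost linearly when the near-optimality dimension is zero [10], and our division of the budget among scales resembles that method. Counting arguments for the communication cost of optimization go back to [11], and paper [12] gives lower bounds for Lipschitz non-convex objectives. Our exponent $l_c$ is that of the metric entropy of analytic functions of $l_c-1$ variables [13]. We know of no earlier global rate or communication lower bound for finite-sample D-ICRL.

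**Contribution statement.** First, we prove linear convergence of the global optimality gap and of $J$, with no error floor (Theorem 1). The doubly stochastic weights and the complete outer graph of [1] are not needed. Second, we extend the linear rate of the gap to hard constraints (Theorem 2) and give an efficient algorithm for the case covered by the analysis in [1] (Theorem 3). Third, we prove matching communication lower bounds (Theorem 4).

## 2 Model

This section describes the experts, the learners and their network.

**Experts.** The experts play a Markov game with standard Borel joint state and action spaces $\mathcal S,\mathcal A$, transition kernel $P$, initial law $P_0$ and discount $\gamma\in(0,1)$. Policies are densities with respect to a reference kernel $\nu(da|s)$. Rewards and costs are linear in the concatenated features $\phi=(\phi_r,\phi_c)\in\mathbb R^{l_r}\times\mathbb R_+^{l_c}$, and $d\triangleq l_r+l_c$. We fix $D\ge1$ with $\|\phi\|\le D$ and $e^{-D}\le\nu(\mathcal A|s)\le1$. A *finite game* has finite $\mathcal S,\mathcal A$ and uniform $\nu$. The experts demonstrate $m$ trajectories $(s_t^j,a_t^j)_{t\ge0}$.

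**Learners.** Learner $v\in\{1,\dots,N_L\}$ holds a part $\mathcal D^{[v]}$ of the trajectories. It knows the dynamics, the features, $m$, $N_L$ and the constant $B$ below. As in [1], local computations, including soft Bellman solves, are exact. Ties are broken by a common deterministic rule.

**Communication network.** In round $n$, one bit can be sent along each edge of a directed graph $\mathcal G(n)$. Knowledge of out-neighbors is used only for privacy.

**Assumption 1.** *The union of any $B$ consecutive graphs is strongly connected.*

## 3 Notions and notations

**Soft Bellman policy.** For $\theta=(\theta_r,\theta_c)\in\mathbb R^d$, let $V_\theta$ be the unique bounded solution of
$$V_\theta(s)=\ln\int e^{Q_\theta(s,a)}\nu(da|s),\qquad Q_\theta=\theta^\top\phi+\gamma PV_\theta .$$
Let $\pi_\theta\triangleq e^{Q_\theta-V_\theta}$ and $\mu(\pi)\triangleq E^\pi\sum_t\gamma^t\phi(S_t,A_t)$.

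**Likelihood and dual function.** Define
$$\hat\mu^{[v]}\triangleq\frac1m\sum_{j\in\mathcal D^{[v]}}\sum_t\gamma^t\phi(s_t^j,a_t^j),\qquad F^{[v]}(\theta)\triangleq\frac1m\sum_{j\in\mathcal D^{[v]}}\sum_t\gamma^t\ln\pi_\theta(a_t^j|s_t^j).$$
Their sums over $v$ are $\hat\mu$ and $F$. Up to the factor $1/m$ and an additive constant, $F$ is the likelihood of [1]. The dual function is $L(\theta)\triangleq P_0V_\theta-\theta^\top\hat\mu$.

**Consistency.** Telescoping, as in [6], gives
$$F+L=\frac1m\sum_j\Big[P_0V_\theta-V_\theta(s_0^j)+\sum_t\gamma^{t+1}\big(PV_\theta(s_t^j,a_t^j)-V_\theta(s_{t+1}^j)\big)\Big].$$
We call the demonstrations *consistent* if $F=-L$. This holds when the dynamics and the initial state are deterministic.

**Remark 1.** *Lemma 10 of [1] identifies empirical transition frequencies with $P$, and so uses consistency implicitly. Theorems 1 and 2 below do not assume it.*

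**Notations.** Let $h\triangleq1/(1-\gamma)$ and
$$\Lambda\triangleq6h^2D,\quad\rho\triangleq\frac1{2Dh^{3/2}},\quad\beta\triangleq\frac{6\Lambda}{\rho^2},\quad b_0\triangleq\lceil\log_2(18\beta dN_L)\rceil,\quad\tau\triangleq42dN_L^2B.$$
The probability simplex in $\mathbb R^{l_c}$ is $\Delta$. We write $\mathcal K_\pm\triangleq\mathbb R^{l_r}\times(\pm\mathbb R_+^{l_c})$ and $\mathcal K\triangleq\mathcal K_+\cup\mathcal K_-$. Finally, $M_k\triangleq\binom{k+l_c-1}{k}\le\min\{l_c^k,(k+1)^{l_c-1}\}$.

## 4 Problem formulation

For a cost weight $\omega$ and $\eta=(\omega_r,\lambda)$, let $G(\eta;\omega)\triangleq L(\omega_r,\lambda\omega)$. The problem of [1] is
$$\max_\omega\ f(\omega)\triangleq F\big(\omega_r^*(\omega),\lambda^*(\omega)\omega\big)\quad\text{s.t.}\quad\eta^*(\omega)=\arg\min_\eta G(\eta;\omega).\tag{1}$$
Call $\omega$ *regular* if the inner minimizer exists and is unique. The zero weight is never regular, and positive scaling changes neither regularity nor $f$. We therefore replace the box $[0,1]^{l_c}$ of [1] by $\Delta$. Let $\mathcal R\subseteq\Delta$ be the set of regular weights and $f^*\triangleq\sup_{\mathcal R}f$. The analysis in [1] takes $\mathcal R=\Delta$.

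For $R\ge1$, a regular weight is *$R$-regular* if $\|\eta^*\|\le R$ and $\nabla_\eta^2G(\eta^*;\omega)\succeq I/R$. Since $\omega^\top\nabla f(\omega)=0$, the stationarity measure of [1] is
$$J(\omega)\triangleq\max_{\omega'\in[0,1]^{l_c}}\nabla f(\omega)^\top(\omega'-\omega)=\|(\nabla f(\omega))_+\|_1 .$$

The next two lemmas provide analyticity with constants that do not depend on the state space or the data.

**Lemma 1.** *(i) For every real $\theta_0$, the functions $L$, $F$ and $F^{[v]}$ extend holomorphically to $\|\theta-\theta_0\|<\rho$, where they differ from their values at $\theta_0$ by at most $\Lambda\|\theta-\theta_0\|$. On $\mathbb R^d$, the second and third derivatives of $L$ have norm at most $\beta$.*

*(ii) $L$ is convex and $\nabla L=\mu(\pi_\theta)-\hat\mu$. If the Hessian of $G(\cdot;\omega)$ is singular at a minimizer, that point lies on a line of minimizers.*

Thus every regular weight is $R$-regular for some $R$, and $\omega$ is regular exactly when $G(\cdot;\omega)$ has bounded sublevel sets.

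**Lemma 2.** *For each $R$ there are $r_R,C'_R>0$, depending only on $(R,\gamma,D,d)$, such that the following holds for every $R$-regular $\omega_0\in\Delta$. On the complex ball of radius $r_R$ about $\omega_0$, $f$ is holomorphic, $|f-f(\omega_0)|\le1$, and all real points are $2R$-regular. Moreover, $J(\omega_0)\le C'_R\sqrt{f^*-f(\omega_0)}$.*

## 5 Algorithm and convergence guarantee

This section presents the main algorithm and its guarantee, followed by two extensions. The learners record pairs $(\omega,\eta)$ with *scores*, which are certified lower bounds on $f(\omega)$. The *incumbent* $(\omega(n),\eta(n))$ is the record with the highest score at round $n$. Before the first record it is a fixed default.

---
**Algorithm 1** Global D-ICRL

**for** $T=\tau,2\tau,4\tau,\dots$ **do**

1. *Exploration.* For $i=1,\dots,T$, call Fit$(x,1/i,k,b_0+3k)$ for all $x\in\Delta\cap i^{-1}\mathbb Z^{l_c}$. Here $k\ge1$ is the largest integer for which these calls together take at most $T/i^2$ rounds. Skip $i$ if there is none.
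2. *Refinement.* For $k=1,\dots,T$, call Fit$(x,2^{-b/k},k,b)$ for $b=b_0,2b_0,4b_0,\dots$, each time with $x$ the current incumbent weight. Stop before the calls for this $k$ exceed $T/k^2$ rounds.
3. Wait until this epoch has lasted $4T$ rounds.

---

**Summation process.** All communication goes through one routine, which uses the cancelling masks of [14].

**Lemma 3.** *Suppose Assumption 1 holds, $2^b\ge N_L$, and learner $v$ holds $x_v\in[-2^b,2^b]$. A routine* Sum$(b)$ *gives all learners the same number, within $2^{-b}$ of $\sum_vx_v$, in at most $7bN_L^2B$ rounds. The result does not depend on the random masks. If a set of learners induces a weakly connected graph over every $B$ consecutive rounds, the others jointly learn only the sum of its rounded inputs.*

**Inner process.** The learners solve the inner problem approximately and then test the answer.

---
**Algorithm 2** Evaluate$(\omega,b)$, with $b\ge b_0$ and $\delta=2^{-b}$

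1. Apply Sum$(4b)$ to each coordinate of the $\hat\mu^{[v]}$, obtaining $\tilde\mu$ with $\|\tilde\mu-\hat\mu\|\le\delta^3$. Define $\tilde L,\tilde G$ with $\tilde\mu$ in place of $\hat\mu$.
2. Find $\eta$ minimizing $\tilde G(\cdot;\omega)$ on $\|\eta\|\le1/\delta$ to within $\delta^7$.
3. Report failure unless $\|\nabla_\eta\tilde G(\eta;\omega)\|\le\delta^3$ and $\nabla_\eta^2\tilde G(\eta;\omega)\succeq\delta I$.
4. Apply Sum$(2b)$ to the $F^{[v]}(\omega_r,\lambda\omega)$. Return the result $y$ and record $(\omega,\eta)$ with score $y-2\delta$.

---

Each call is padded to exactly $\tau b$ rounds.

**Lemma 4.** *If* Evaluate *succeeds, then $\omega$ is regular, $\|\eta-\eta^*(\omega)\|\le9\delta^2$ and $|y-f(\omega)|\le\delta$. It succeeds whenever $\omega$ is $R$-regular and $\delta\le1/(2R)$.*

**Outer process.** The cell $\mathcal C(x,r)\triangleq\{\omega\in\Delta:\omega_i\ge x_i-r\ \forall i\}$ contains every point of $\Delta$ within $r$ of $x$ in the maximum norm. It equals $x^-+t\Delta$, where $x_i^-=(x_i-r)_+$ and $0<t\le l_cr$.

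The routine Fit$(x,r,k,b)$ calls Evaluate$(\cdot,b)$ at the $M_k$ nodes $x^-+t\alpha/k$, where $\alpha\in\mathbb Z_+^{l_c}$ and $|\alpha|=k$. If all calls succeed, it interpolates the returned values by a polynomial of degree at most $k$. It then calls Evaluate$(\cdot,b)$ at a maximizer of this polynomial on the cell. It is padded to $\tau b(M_k+1)$ rounds.

**Lemma 5.** *Let $C_R\triangleq16l_c/r_R$. Suppose $\mathcal C(x,r)$ contains an $R$-regular weight $\omega_0$, $r\le1/C_R$ and $2^{-b}\le1/(4R)$. Then* Fit *records a score of at least $f(\omega_0)-(C_Rr)^k-4^{k+1}2^{-b}$.*

**Theorem 1.** *(Global convergence) Suppose Assumption 1 holds. For any demonstrations, all learners in Algorithm 1 hold the same incumbent at every round, and the following hold.*

*(i) (Uniform rate) For each $R$ there are $C,c>0$, depending only on $(R,\gamma,D,d,N_L,B)$, such that for every $R$-regular $\omega\in\Delta$ and $n\ge C$,*
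$$f(\omega(n))\ge f(\omega)-\exp(-cn^{1/l_c}).$$
*In particular, $f(\omega(n))\to f^*$ whenever $\mathcal R\neq\emptyset$.*

*(ii) (Linear rate) Suppose $\{\omega\in\mathcal R:f(\omega)\ge c_0\}$ is compact for some $c_0<f^*$, which is automatic if $\mathcal R=\Delta$. Let $\Omega^*$ be the set of global maximizers. Then there exist $\chi,C_0>0$ such that, on this compact set,*
$$\operatorname{dist}(\omega,\Omega^*)^\chi\le C_0\,(f^*-f(\omega)).\tag{2}$$
*For any such $\chi$, let $k=\lfloor2\chi\rfloor+1$ and $q=2^{-1/(128k^2l_c^k\tau)}$. Then*
$$f^*-f(\omega(n))=O(q^n),\qquad J(\omega(n))=O(q^{n/2}),\qquad\|\eta(n)-\eta^*(\omega(n))\|=O(q^n).$$

The constants hidden in (ii) depend on the instance. The algorithm needs neither $R$ nor $\chi$, and the maximizers may be degenerate or non-isolated.

**Hard constraints.** Consider a finite game with $D\ge\ln|\mathcal A|$, and let $Z\triangleq\{i:\hat\mu_{c,i}=0\}$. For $I\subseteq Z$, call a state-action pair *$I$-safe* if some policy started there almost surely never triggers a feature in $I$. The game $\Gamma_I$ restricts $\nu$ to the $I$-safe pairs and deletes the features in $I$. A subscript $I$ marks its objects.

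**Assumption 2.** *(i) Every finite prefix of a demonstration has positive probability under an expert policy that almost surely avoids the features in $Z$. (ii) Each feature in $Z$ is reachable in the original game. (iii) Every weight of $\Gamma_Z$ is regular. If $\Gamma_Z$ has no cost feature, this means that $L_Z$ has a unique minimizer.*

Thus the regularity used in [1] is required only after the hard constraints are enforced.

A weight $\omega$ with support $I\subseteq Z$ has no finite inner solution. For such a weight, the cost-matching constraint of [1, Eq. (2)] says exactly that the policy stays in $\Gamma_I$. Its maximum causal entropy policy is therefore the soft Bellman policy of $\Gamma_I$ at the minimizer of $L_I(\cdot,0)$. We define $f(\omega)$ to be the likelihood $f_I^0$ of this policy. All other weights are regular (Appendix A.7), so $f$ is now defined on all of $\Delta$.

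The learners find $Z$ by summing indicators. They then share the network equally, in blocks of $B$ rounds, among the following threads:

- **(a)** Algorithm 1 on the original game.
- **(b)** For each nonempty $I\subseteq Z$ that leaves a cost feature, Algorithm 1 on $\Gamma_I$, with the extra test $\lambda\le-\delta$ in Evaluate.
- **(c)** For each nonempty $I\subseteq Z$, Evaluate on $\Gamma_I$ without cost features (so $\eta=\omega_r$), for $b=b_0,2b_0,4b_0,\dots$.

At round $n$ they select the record with the highest score. According to its thread, they output the normalization to $\Delta$ of (a) its weight $\omega$, (b) $\omega+8^n\mathbf 1_I$, or (c) $\mathbf 1_I$.

**Theorem 2.** *(Hard constraints) Under Assumptions 1 and 2, the common output satisfies $\sup_\Delta f-f(\omega(n))=O(q^n)$ for some $q<1$.*

**Consistent demonstrations.** If $F=-L$, problem (1) amounts to minimizing the convex function $L$ on the two cones $\mathcal K_\pm$. For $b=b_0,2b_0,4b_0,\dots$, the learners perform step 1 of Algorithm 2, padded to $\tau b$ rounds. They minimize $\tilde L$ to within $\delta$ on each set $\mathcal K_\pm\cap\{\|\theta\|\le1/\delta\}$ by the ellipsoid method. They output the better point, written as $\theta(n)=(\omega_r,\lambda\omega(n))$ with $\omega(n)\in\Delta$.

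**Theorem 3.** *(Consistent demonstrations) Suppose Assumption 1 holds and $F=-L$. Let $\delta_n=2^{-n/(4\tau)}$. By round $n\ge\tau b_0$, each learner has made $O(dn)$ evaluations of $(P_0V_\theta,\mu(\pi_\theta))$, and*
$$F(\theta(n))\ge\max\{F(\theta):\theta\in\mathcal K,\ \|\theta\|\le1/\delta_n\}-2\delta_n.$$
*If the game is finite or $\sup_{\mathcal K}F$ is attained, then $\sup_{\mathcal K}F-F(\theta(n))=O(\delta_n)$. If $\mathcal R=\Delta$, then $f^*-f(\omega(n))=O(\delta_n)$ and $J(\omega(n))=O(\sqrt{\delta_n})$.*

## 6 Communication lower bounds

This section considers two learners with unlimited computation and no privacy requirement.

**Theorem 4.** *(i) Fix $l_c\ge2$. For every sufficiently small $\varepsilon$, there is a finite game with $\gamma=1/2$, $l_r=1$ and $D=l_c$, and a family of demonstration sets for which all weights in $\Delta$ are $30$-regular, with the following property. Any deterministic protocol that always agrees on a weight with $f(\omega)\ge f^*-\varepsilon$ exchanges at least $c\log^{l_c}(1/\varepsilon)$ bits on some member of the family. Here $c>0$ depends only on $l_c$.*

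*(ii) For consistent demonstrations, any deterministic protocol that agrees on $\theta$ with $F(\theta)\ge\sup_{\mathcal K}F-\varepsilon$ needs $\frac d2\log_2(1/\varepsilon)-O(d)$ bits in the worst case.*

With the masks set to zero, our algorithms are deterministic. Hence the exponent $1/l_c$ in Theorem 1(i) is optimal, and the linear rate in Theorem 1(ii) cannot hold uniformly over instances. For two learners and fixed $B$, the exponent in Theorem 3 is optimal up to a constant factor.

All demonstration sets in part (i) have the same local feature sums. The algorithm of [1] reads the data only through these sums, so it cannot be globally optimal on all of them.

## 7 Discussion and future work

We have shown that D-ICRL can be solved globally at a linear rate and have determined its worst-case bit complexity. Several limitations remain. Theorems 1 and 2 count communication, and their local computation and constants can be exponential in $l_c$. The learners must know $B$. The lower bounds concern deterministic protocols and the optimality gap, not $J$. Finally, for hard constraints in continuous games with inconsistent demonstrations, we prove only Theorem 1(i).

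## A Appendix: proof

Subsections A.1–A.5 prove the lemmas, and subsections A.6–A.9 prove the theorems.

### A.1 Proof of Lemma 1

(i) Let $x=h^{-1/2}$, so that $\cos x\ge(1+\gamma)/2$. For a complex function $g(s,a)$ with $\|g\|_\infty\le x$, define
$$U(g)(s)\triangleq\operatorname{Log}\int\pi_{\theta_0}e^g\,d\nu .$$
The integral has real part at least $\cos x\int\pi_{\theta_0}e^{\operatorname{Re}g}d\nu>0$. Hence $U$ is holomorphic, $U(0)=0$, and its derivative has norm at most $2/(1+\gamma)$.

The map $g\mapsto z^\top\phi+\gamma PU(g)$ is therefore a contraction with factor $2\gamma/(1+\gamma)\le1-1/(2h)$. For $\|z\|<\rho$ it preserves the ball $\|g\|_\infty\le x$, because $D\rho=x/(2h)$. Its fixed point $g_z$ is a uniform limit of iterates that are holomorphic in $z$, and
$$\|g_z\|_\infty\le2hD\|z\|,\qquad\|U(g_z)\|_\infty\le4hD\|z\|.$$
For real $z$, uniqueness in the Bellman equation gives
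$$V_{\theta_0+z}=V_{\theta_0}+U(g_z),\qquad\ln\pi_{\theta_0+z}=\ln\pi_{\theta_0}+g_z-U(g_z).$$
These formulas give the extensions and the bound $\Lambda\|z\|$. Cauchy's estimate bounds the second and third derivatives along unit directions by $2\Lambda/\rho$ and $6\Lambda/\rho^2$. The norm of a symmetric multilinear form on Euclidean space is attained on the diagonal, which gives the bound $\beta$.

(ii) Fix a direction $u$. Let $W=u^\top\nabla V_\theta$ and $A=u^\top\phi+\gamma PW-W$. Differentiating the Bellman equation once and twice gives
$$P_0W=u^\top\mu(\pi_\theta),\qquad u^\top\nabla^2L(\theta)u=E^{\pi_\theta}\sum_t\gamma^tA(S_t,A_t)^2\ge0.$$
If the last expression vanishes, then $A=0$ almost surely under every $\pi_{\theta'}$, since the finite-horizon trajectory laws are equivalent. Telescoping gives $u^\top\mu(\pi_{\theta'})=P_0W$ for all $\theta'$. So the slope of $L$ along $u$ is constant. Applied at a minimizer of $G$, where this slope is zero, this produces a line of minimizers. □

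### A.2 Proof of Lemma 2

Let $\eta_0=\eta^*(\omega_0)$, and let $H$ be the inner Hessian there, so $\|H^{-1}\|\le R$. By Lemma 1 and Cauchy's estimates, $G$ is holomorphic on a ball about $(\eta_0,\omega_0)$ with bounded derivatives of orders one to three. The radius and the bounds depend only on $(R,\gamma,D,d)$.

Choose a small $r'$ and then a much smaller $r_R$. For $\|\omega-\omega_0\|<r_R$, the map $\eta\mapsto\eta-H^{-1}\nabla_\eta G(\eta;\omega)$ is then a $\frac12$-contraction of the ball $\|\eta-\eta_0\|\le r'$ into itself. Its fixed point is holomorphic in $\omega$. For real $\omega$ it is real, and by convexity it is a minimizer. Decreasing $r'$ and $r_R$ gives $2R$-regularity and, by Lemma 1, $|f-f(\omega_0)|\le1$.

Cauchy's estimates now bound $\nabla f$ and $\nabla^2f$ on the ball of radius $r_R/2$. Let $g=(\nabla f(\omega_0))_+$. For a small $u>0$ depending only on the same parameters, $\omega_0+ug$ is nonnegative and regular. By scale invariance,
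$$f^*\ge f(\omega_0+ug)\ge f(\omega_0)+\tfrac u2\|g\|^2.$$
The claim follows from $J(\omega_0)\le\sqrt{l_c}\,\|g\|$. □

In particular, $\mathcal R$ is open in $\Delta$, and each compact subset of $\mathcal R$ is $R$-regular for a single $R$.

### A.3 Proof of Lemma 3

Learner $v$ rounds $N_L2^bx_v$ to the nearest integer $y_v$. Since $|\sum_vy_v|\le2\cdot16^b$, it suffices to compute the sum modulo $2^w$, where $w=4b+3$.

Masking takes $w$ windows of $B$ rounds. In window $j=0,\dots,w-1$, every edge carries a fresh uniform bit $\xi$ in every round. The sender subtracts $2^j\xi$ from its number and the receiver adds it, so the total is unchanged.

Each bit of each masked number is then flooded by repeated logical OR. By Assumption 1, a bit equal to one reaches a new learner in every window until all have it. The whole routine takes $wB+wN_L(N_L-1)B\le7bN_L^2B$ rounds.

For privacy, let $\mathcal H$ be the given set of learners, and condition on all mask bits on edges not internal to $\mathcal H$. Let $\mathcal Z$ be the group of zero-sum vectors in $(\mathbb Z/2^w\mathbb Z)^{\mathcal H}$. The internal bits of window $j$ contribute $2^jz_j$ with $z_j\in\mathcal Z$. The edge vectors of a spanning tree form a basis of $\mathcal Z$, so $z_j$ is uniform modulo $2\mathcal Z$. By independence and downward induction, $\sum_{i\ge j}2^iz_i$ is uniform on $2^j\mathcal Z$. Taking $j=0$ shows that the law of the masked numbers depends on the inputs of $\mathcal H$ only through $\sum_{v\in\mathcal H}y_v$. □

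### A.4 Proof of Lemma 4

The inputs to Sum are in range because $\|\hat\mu^{[v]}\|\le hD$ and $|F^{[v]}(\theta)|\le\Lambda(1+\|\theta\|)$. The map $\eta\mapsto(\omega_r,\lambda\omega)$ has norm at most one. The functions $G$ and $\tilde G$ have the same Hessian, and their gradients differ by at most $\delta^3$.

**Claim 1.** *Let $g\in\{G,\tilde G\}$ satisfy $\|\nabla g(\eta_0)\|\le2\delta^3$ and $\nabla^2g(\eta_0)\succeq\delta I$. Then $g$ is $\delta/2$-strongly convex on the ball of radius $9\delta^2$ about $\eta_0$, and $g\ge g(\eta_0)+2\delta^5$ on and outside its boundary.*

*Proof.* On the ball the Hessian changes by at most $9\beta\delta^2\le\delta/2$. On the boundary, $g-g(\eta_0)\ge-18\delta^5+\frac{81}4\delta^5$. Convexity extends this bound outward. □

If the test succeeds, apply Claim 1 to $G$ at $\eta$. The minimizer exists, is unique, and lies within $9\delta^2$ of $\eta$. Therefore $|y-f(\omega)|\le9\Lambda\delta^2+\delta^2\le\delta$.

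If $\omega$ is $R$-regular and $\delta\le1/(2R)$, apply Claim 1 to $\tilde G$ at $\eta^*(\omega)$. The global minimizer of $\tilde G$ lies in the search ball, so $\|\nabla\tilde G(\eta)\|^2\le2\beta\delta^7\le\delta^6$. Since $\delta^7<2\delta^5$, the point $\eta$ is within $9\delta^2$ of $\eta^*(\omega)$. Its Hessian is thus at least $(2\delta-\delta/2)I$, and the test succeeds. □

### A.5 Proof of Lemma 5

The cell has diameter at most $2l_cr=ur_R$, where $u=C_Rr/8\le1/8$. By Lemmas 2 and 4, all evaluations succeed. The Taylor polynomial of degree $k$ at $\omega_0$ approximates $f$ on the cell with error $e\le2u^{k+1}$.

In barycentric coordinates $y\in\Delta$, the Lagrange basis is $\ell_\alpha(y)=\prod_i\binom{ky_i}{\alpha_i}$. For $z\ge0$, $|\binom zj|$ is at most the coefficient of $X^j$ in $(1-X)^{-z}$. Multiplying these series gives the bound of [15]:
$$\sum_\alpha|\ell_\alpha(y)|\le\binom{2k-1}k\le4^k.$$
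The interpolant is therefore within $e+4^k(e+\delta)$ of $f$ on the cell. By Lemma 4, the score at its maximizer is at least
$$f(\omega_0)-2e-2\cdot4^k(e+\delta)-3\delta\ge f(\omega_0)-4^{k+1}(e+\delta).$$
Finally, $4^{k+1}e\le(4u)^k\le(C_Rr)^k$. □

### A.6 Proof of Theorem 1

All decisions are common functions of the results of Sum, which gives consensus. The calls of an epoch fit into $4T$ rounds because $2\sum_ii^{-2}<4$. At round $n\ge4\tau$, the last completed epoch has $T>n/16$. The incumbent's score never decreases and is at most $f(\omega(n))$.

(i) Take $i=\lceil2C_R\rceil$. Some grid point $x$ satisfies $\|x-\omega\|_\infty\le1/i$. The exploration calls of degree $k$ for this $i$ take at most
$$2\tau(i+1)^{l_c}(b_0+3k)(k+1)^{l_c-1}$$
rounds. So for large $T$ the selected degree is at least $c'T^{1/l_c}$. Lemma 5 gives a score of at least $f(\omega)-2^{1-k}$. All thresholds depend only on the stated parameters.

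(ii) We use the Łojasiewicz inequality [16]: if $g$ is real analytic on an open set and has a zero, then on each compact subset $\operatorname{dist}(y,g^{-1}(0))^\chi\le C|g(y)|$ for some $\chi,C>0$.

Let $\omega(y)=(y_i^2/\|y\|^2)_i$, and apply the inequality to $g(y)=f^*-f(\omega(y))$ on the open set where $\omega(y)\in\mathcal R$. For $\|y\|=1$ we have $\|\omega(y)-\omega(z)\|\le4\|y-z\|$. Taking $y=(\sqrt{\omega_i})_i$ proves (2).

Choose $R$ so that all points of the compact set $\Omega^*$ are $R$-regular, and let $A=C_R^k+4^{k+1}$. Since $k>2\chi$, there is $b_1\in\{b_0,2b_0,4b_0,\dots\}$ such that every $b\ge b_1$ satisfies
$$A2^{-b/2}\le f^*-c_0,\qquad(C_0A2^{-b/2})^{1/\chi}\le2^{-b/k}\le\frac1{C_R},\qquad2^{-b}\le\frac1{4R}.$$

Consider the refinement call with parameters $k$ and $b\ge b_1$, and suppose the score before it is at least $f^*-A2^{-b/2}$. By (2), its cell contains a global maximizer. By Lemma 5, the score after it is at least $f^*-A2^{-b}$. This is the hypothesis for the next call, which has parameter $2b$. By part (i), the hypothesis holds at $b_1$ in every sufficiently late epoch.

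The last parameter $b$ used for this $k$ satisfies $4b\tau(M_k+1)>T/k^2$. Hence $b>n/(128k^2l_c^k\tau)$, and the score is at least $f^*-Aq^n$.

The bound on $J$ follows from Lemma 2 on the compact superlevel set. A record of precision $\delta$ has score at most $f^*-\delta$, so the incumbent has $\delta\le Aq^n$. Lemma 4 then gives the bound on $\eta(n)$. □

### A.7 Proof of Theorem 2

By Assumption 2(i), every $\Gamma_I$ contains the support of $P_0$, and all demonstrated pairs are reachable in it.

**Claim 2.** *Let $I\subseteq I'\subseteq Z$. Let $\theta$ be a parameter of $\Gamma_I$ whose coordinates in $I'\setminus I$ are at most $-u\le0$, and let $\theta'$ collect its other coordinates. For constants $C,c>0$ depending on the game,*
$$|L_I(\theta)-L_{I'}(\theta')|+|F_I(\theta)-F_{I'}(\theta')|\le Ce^{C\|\theta'\|-cu}.$$

*Proof.* From a pair of $\Gamma_I$ that is not $I'$-safe, the least expected discounted sum of the features in $I'\setminus I$ is attained and is positive. The soft value is at most the unregularized optimal value, so $Q_\theta\le C\|\theta'\|-cu$ at such pairs.

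Let $\mathcal T$ be the Bellman operator of $\Gamma_{I'}$ at $\theta'$, with fixed point $V'$. On the states of $\Gamma_{I'}$, monotonicity gives $V_\theta\ge\mathcal TV_\theta\ge V'\ge-C(1+\|\theta'\|)$. Only unsafe actions distinguish $V_\theta$ from $\mathcal TV_\theta$, so
$$0\le V_\theta-\mathcal TV_\theta\le Ce^{C\|\theta'\|-cu}.$$
Since $\mathcal T$ is a contraction, $V_\theta-V'$ obeys the same bound up to a factor $h$. Both $L_I$ and $F_I$ use $V_\theta$ only on these states, and the deleted features vanish on the data. □

**Claim 3.** *(i) On a sublevel set of $L_I$ in $\mathcal K$, the coordinates outside $Z$ are bounded. For $I=\emptyset$, those in $Z$ are bounded above.*

*(ii) If $\omega\ge0$ is supported in $Z$ and $\omega^\top\nabla_{\theta_c}L_I(\theta)=0$ at some $\theta$, then $L_I$ and $F_I$ do not depend on the coordinates in the support of $\omega$.*

*Proof.* (i) Suppose a sublevel set of $L_Z$ in $\mathcal K_\pm$ is unbounded. After enlarging it to contain $0$, it contains a ray from $0$. This ray lies in the subspace of one inner problem, contrary to Assumption 2(iii). Monotonicity gives $L_I(\theta)\ge L_Z(\theta')$, where $\theta'$ omits the coordinates in $Z$, which proves the first statement. For the second, use $L(\theta)\ge\theta^\top(\mu(\pi_0)-\hat\mu)$ on $\mathcal K_+$, where $\mu_{c,i}(\pi_0)>0=\hat\mu_{c,i}$ for $i\in Z$.

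(ii) The hypothesis says $\omega^\top\mu_c(\pi_\theta)=0$. The policy has full support in $\Gamma_I$, so these features vanish on all its reachable pairs. □

By Claim 3 and Lemma 1, a weight of $\Gamma_I$ is regular exactly when its support is not contained in $Z$. Likewise, $L_I(\cdot,0)$ has a unique minimizer with positive definite Hessian.

Let $\mathcal R_\emptyset=\mathcal R$. For $I\ne\emptyset$, let $\mathcal R_I$ be the open set of regular weights of $\Gamma_I$ with $\lambda^*<0$. Let $f^\sharp$ be the largest of the numbers $\sup_{\mathcal R_I}f_I$ for $I\subseteq Z$ and $f_I^0$ for nonempty $I\subseteq Z$. Then $f^\sharp\ge\sup_\Delta f$.

**Step (i): some thread has score $f^\sharp-O(q^n)$.** If $f^\sharp=f_I^0$ for some $I$, apply Lemma 4 to thread (c). Otherwise choose an inclusion-maximal $I$ with $\sup_{\mathcal R_I}f_I=f^\sharp$. We show that every maximizing sequence $\omega_j$ has a subsequence converging in $\mathcal R_I$.

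Let $\theta_j$ be the parameters given by the inner solutions. Since $L_I(\theta_j)\le L_I(0)$, Claim 3 gives a subsequence and a set $I'$, with $I\subseteq I'\subseteq Z$, such that the coordinates in $I'\setminus I$ tend to $-\infty$ and the others converge to some $\theta'$. Claim 2 gives $F_{I'}(\theta')=f^\sharp$, so $f^\sharp$ is finite.

Suppose first that $I'=\emptyset$. Along a further subsequence, both $\omega_j$ and $\eta^*(\omega_j)$ converge, so the limiting weight has an inner minimizer. By Claim 3(ii) and Assumption 2(ii), its support is not contained in $Z$. Hence it lies in $\mathcal R$.

Now suppose that $I'\neq\emptyset$, so $\theta'_c\le0$. For all $\omega_r$ and $z>0$, we have $L_I(\theta_j)\le L_I(\omega_r,z\theta_{j,c})$. Claim 2 gives
$$L_{I'}(\theta')\le L_{I'}(\omega_r,z\theta'_c).$$
By convexity, $\theta'$ minimizes $L_{I'}$ on $\mathbb R^{l_r}\times\operatorname{span}(\theta'_c)$. If $\theta'_c$ were zero or supported in $Z$, Claim 3(ii) would give $f^\sharp=f_{I'}^0$, which we excluded. Thus $\omega'=-\theta'_c/\|\theta'_c\|_1$ belongs to $\mathcal R_{I'}$ and has value $f^\sharp$. Maximality forces $I'=I$, and $\omega_j\to\omega'$.

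The maximizers in $\mathcal R_I$ therefore form a nonempty compact set. Moreover, a sufficiently high superlevel set lies in a compact neighborhood of them, and so is compact. On this neighborhood the extra test $\lambda\le-\delta$ passes for all small $\delta$. Whenever it passes, $\lambda^*\le-\delta+9\delta^2<0$. The proof of Theorem 1(ii) now applies with $\mathcal R_I$ in place of $\mathcal R$, taking $i$ and $b_1$ large enough that the relevant cells lie in the neighborhood.

**Step (ii): the output preserves the score.** Only thread (b) needs an argument. A record made by round $n$ has $\delta\ge2^{-n}$. On the ball of radius $9\delta^2$ about its $\eta$, we have $8^n\lambda\le-4^n/2$, and all points have norm at most $2^n+1$.

By Claim 2, the inner objective and the likelihood for $\omega+8^n\mathbf 1_I$ differ on this ball from those of $\Gamma_I$ by at most $\varepsilon_n=C\exp(C2^n-c4^n)$. For large $n$ we have $\varepsilon_n<\delta^5$. Claim 1 then places the new inner minimizer in the ball, within $\sqrt{8\varepsilon_n/\delta}$ of the old one. The two likelihoods differ by at most
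$$\varepsilon_n+\Lambda\sqrt{2^{n+3}\varepsilon_n}=O(2^{-n}).$$
Together with Step (i), this proves the theorem. □

### A.8 Proof of Theorem 3

On the search ball, $|\tilde L-L|\le\delta^2$. The output is therefore optimal on its intersection with $\mathcal K$ to within $\delta+2\delta^2\le2\delta$. The last completed pass has $b>n/(4\tau)$, which proves the displayed inequality.

For a convex function bounded by $M$ on a convex body with outer and inner radii $R$ and $r$, the ellipsoid method reaches error $\delta$ in $O(d^2\log(MR/(r\delta)))$ steps [17, Theorem 2.4]. Here $R/r\le1+\sqrt d$ and $M=O(\Lambda/\delta)$. A pass thus uses $O(d^2b)$ evaluations, for a total of $O(d^2n/\tau)=O(dn)$.

If the supremum is attained, the rate is immediate. If $\mathcal R=\Delta$, then $f^*=\max_{\mathcal K}F$ and $f(\omega(n))\ge F(\theta(n))$, and Lemma 2 bounds $J$.

Now let the game be finite. Then $P_0V_\theta=\max_{x\in\mathcal X}\{H(x)+\theta^\top\Phi x\}$ [18]. Here $\mathcal X$ is the occupancy polytope, $\Phi$ is the feature matrix, and
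$$H(x)=-\sum_{s,a}x(s,a)\ln\frac{|\mathcal A|\,x(s,a)}{\sum_{a'}x(s,a')}.$$
The function $H$ is concave. It is also $\frac12$-Hölder, because $t\ln t$ is so on bounded intervals.

Fix one cone $\mathcal K_\pm$, and let $e(x)$ be the distance from $\Phi x-\hat\mu$ to its dual cone. The minimax theorem gives
$$\min_{\theta\in\mathcal K_\pm,\ \|\theta\|\le R}L(\theta)=\max_{x\in\mathcal X}\{H(x)-Re(x)\}.\tag{3}$$
Since $L=-F\ge-h\ln|\mathcal A|$, letting $R\to\infty$ shows that the polytope $\mathcal X_0=\{x\in\mathcal X:e(x)=0\}$ is nonempty.

Hoffman's bound [19] states that the distance to a nonempty polyhedron is at most a constant times the violation of its defining inequalities. So every $x\in\mathcal X$ has some $x'\in\mathcal X_0$ with $\|x-x'\|\le Ce(x)$. Weak duality gives $H(x')\le\inf_{\mathcal K_\pm}L$. Therefore (3) is at most
$$\inf_{\mathcal K_\pm}L+\max_{e\ge0}(C'\sqrt e-Re)=\inf_{\mathcal K_\pm}L+\frac{C'^2}{4R}.$$
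Take $R=1/\delta_n$. □

### A.9 Proof of Theorem 4

The proof of part (i) encodes polynomials into demonstrations. Let
$$\psi(z)\triangleq\ln\frac{1+e^z}2=\frac z2+\ln\cosh\frac z2.$$
Fix an even $k\ge2$ and put $\sigma=(l_c11^{l_c})^{-k}$. Let $\mathcal P$ consist of the homogeneous polynomials of degree $k$ in $\theta_c$ with coefficients in $\{0,\dots,2^k-1\}$ and no $\theta_{c,1}^k$ term. Then
$$\log_2|\mathcal P|=k(M_k-1)=\Omega(k^{l_c}).$$

Each coefficient of a univariate polynomial $p$ of degree at most $N$ can be written as
$$\sum_{j=0}^Nc_j\,p(j/N),\qquad\text{with }\sum_j|c_j|\le11^N.\tag{4}$$
Indeed, the absolute coefficients of the $j$-th Lagrange polynomial sum to at most $(2N)^N/(j!(N-j)!)$, and these bounds sum to at most $(4e)^N$.

**Claim 4.** *There are a finite set $Y\subset[0,1]^{l_c}$ containing $0$, an integer $m_0$, and $W\in[1,C^k]$ with $C=C(l_c)$, such that each $p\in\mathcal P$ has integers $n_y$ satisfying $\sum_y|n_y|\le m_0$ and*
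$$\Big|p(\theta_c)-\frac W{m_0}\sum_{y\in Y}n_y\psi(y^\top\theta_c)\Big|\le\frac\sigma{40}\qquad\text{whenever }\|\theta_c\|_1\le2.$$

*Proof.* The product $\cosh(z/2)=\prod_{j\text{ odd}}(1+z^2/(j\pi)^2)$ shows that the $k$-th Taylor coefficient of $\psi$ has modulus at least $2\pi^{-k}/k\ge7^{-k}$. Let $M$ bound $|\psi|$ on the complex disc $|z|\le2$.

For real $|z|\le2$ and $0<u\le1/2$, the function $x\mapsto\psi(uxz)$ is within $Mu^{2k}$ of its Taylor polynomial of degree $2k$ on $[0,1]$. Extract the $k$-th coefficient using (4) with $N=2k$. This expresses $z^k$ as a combination of the values $\psi(ujz/(2k))$, with total absolute weight at most $(847/u)^k$ and error at most $M(847u)^k$.

For $|\alpha|=k$, finite differencing gives
$$\theta_c^\alpha=\frac{k^k}{k!}\sum_{0\le\alpha'\le\alpha}(-1)^{k-|\alpha'|}\prod_i\binom{\alpha_i}{\alpha'_i}\Big(\frac{\alpha'^\top\theta_c}k\Big)^k,$$
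with total absolute weight at most $6^k$. The coefficients of $p$ sum to at most $(2l_c)^k$.

Combining these expansions gives total weight at most $W=(C_1/u)^k$ and error at most $M(C_1u)^k$, where $C_1=12\cdot847\,l_c$. Choose $u=u(l_c)$ so that the error is at most $\sigma/80$ for all $k$. Then round the weights toward zero to multiples of $W/m_0$, with $m_0$ large. □

**Step (i): the game.** Let $\kappa=\sigma/(20W)$ and $\mathcal A=\{0,1\}$. The states and their features under action $a$ are as follows.

| State | $(\phi_r,\phi_c)$ |
|---|---|
| $o$ | $(0,0)$ |
| $s_r$ | $(a,0)$ |
| $s_c$ | $(0,a\mathbf 1)$ |
| $z_y$, $y\in Y$ | $(0,ay)$ |
| $x_y$, $y\in Y$ | $\phi^0\triangleq(\frac14,\frac12\psi'(-1)\mathbf 1)$ |

Every transition goes to $o$, except that action $1$ at $x_y$ leads to $z_y$ with probability $\kappa$. The initial law puts mass $1/3$ on each of $s_r$ and $s_c$, and spreads the rest uniformly over the $x_y$.

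Each demonstration will start at some $x_y$ and move directly to $o$. Such trajectories occur with positive probability under the uniform policy, which is optimal for zero reward and cost. They always give $\hat\mu=\phi^0$. With $\xi_y=\frac\kappa2\psi(y^\top\theta_c)$, the inner objective is
$$3G=\psi(\omega_r)-\frac{\omega_r}2+\psi(\lambda)-\psi'(-1)\lambda+\frac1{|Y|}\sum_y\psi(\xi_y).$$
The last term is convex in $\lambda$, with derivative in $[0,1/40]$. Hence $\omega_r^*=0$ and $\lambda^*(\omega)\in[-2,-1]$. The Hessian there is at least $\psi''(-2)I/3\succeq I/30$, so all weights are $30$-regular.

**Step (ii): the data.** Learner 1 encodes $p\in\mathcal P$ by $m_0$ trajectories. For each $y$, $|n_y|$ of them start at $x_y$, with action $1$ if $n_y>0$ and action $0$ otherwise. The remaining ones start at $x_0$, where $\xi_0=0$. Learner 2 encodes $p'\in\mathcal P$ in the same way, with the two actions exchanged.

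At the inner solution $|\xi_y|\le\kappa$, and
$$\ln\pi_\theta(a|x_y)=(a-\tfrac12)\xi_y-\ln\cosh(\xi_y/2).$$
The last term has modulus at most $\kappa^2/8$. Claim 4 therefore gives
$$\Big|\frac{8W}\kappa f(\omega)-g(\omega)\Big|\le\frac\sigma{10},\qquad g(\omega)\triangleq\lambda^*(\omega)^k(p-p')(\omega).\tag{5}$$

If $p\ne p'$, some coefficient of $p-p'$ has modulus at least one. Applying (4) in each variable and using homogeneity gives $\max_\Delta|p-p'|\ge\sigma$. Since $g$ vanishes at the first vertex of $\Delta$ and $|\lambda^*|\ge1$, we obtain $\max g-\min g\ge\sigma$.

**Step (iii): counting transcripts.** Let $\varepsilon\le\kappa\sigma/(32W)$. Suppose that the inputs $(p,p)$ and $(p',p')$, with $p\neq p'$, produce the same transcript. Then $(p,p')$ and $(p',p)$ also produce it, and agreement forces the same output $\omega$ on all four inputs. Applying (5) to the two mixed inputs gives
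$$\max g-\frac\sigma5-\frac\sigma4\le g(\omega)\le\min g+\frac\sigma5+\frac\sigma4.$$
This contradicts $\max g-\min g\ge\sigma$.

There are thus at least $|\mathcal P|$ transcripts, and one of them has $\Omega(k^{l_c})$ bits. Since $\kappa\sigma/(32W)\ge C_2^{-k}$ for some $C_2=C_2(l_c)$, we may take an even $k$ proportional to $\log(1/\varepsilon)$. This proves part (i).

For part (ii), take one initial state with actions $a\in\{0,1\}^d$ and features $\phi=a$, followed by an absorbing state with zero features. Then $F(\theta)=\sum_i[\theta_i\hat\mu_i-\psi(\theta_i)]$. Give both learners equally many trajectories, and let learner 2 observe only the zero action. For large $m$, the data of learner 1 can place $\hat\mu$ on an arbitrarily fine grid in $[1/8,3/8]^d$.

The unconstrained maximizer of $F$ lies in $\mathcal K_-$. The optimality gap is a sum of Bernoulli relative entropies, so by Pinsker's inequality it is at least $2\sum_i(\hat\mu_i-\psi'(\theta_i))^2$. The output of learner 2 depends only on the transcript, and it determines each $\hat\mu_i$ to within $\sqrt{\varepsilon/2}$. At least $(c/\sqrt\varepsilon)^d$ transcripts are therefore needed, for an absolute constant $c>0$. □
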